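\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\iu}{\mathrm{i}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\dn}{\downarrow}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\reach}{\mathsf{reach}}

\begin{document}

\title[An Elementary Reduction of Bipartite Systems]{An Elementary Reduction of Closed Bipartite Quantum Systems with Fast Local Unitary Control}
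\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Up to local unitaries, a pure state of a finite-dimensional bipartite system is determined by its singular values.
For closed systems with fast and full local unitary control, Malvetti's Equivalence Theorem relates the Schr\"odinger equation to a reduced control system on these values.
We give a short proof, based on one variational lemma, which covers distinguishable, bosonic and fermionic subsystems at once.
We show that the ordered singular values of every solution solve the reduced system, and that the lift of a reduced solution is a uniform limit of solutions whenever this lift is continuous.
Continuity is necessary, although the original statement omits it.
For discontinuous lifts we obtain approximation outside a set of times of arbitrarily small measure.
\end{abstract}

\maketitle

\section{Introduction}

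\subsection{Motivation}

The entanglement of a pure bipartite state is described by the singular values of its coefficient matrix.
If local unitaries can be applied arbitrarily fast, these values are the only slow degrees of freedom, and it is natural to look for a control system which involves nothing else.
Malvetti~\cite{Mal24} defined such a reduced system for distinguishable, bosonic and fermionic subsystems.
His Equivalence Theorem~\cite[Thm.~2.10]{Mal24} has two halves: solutions of the full system \emph{project} to solutions of the reduced one, and solutions of the reduced system \emph{lift}, approximately, to the full one.
It is the basis of the time-optimal protocols in~\cite{MVD24}.

The proof in~\cite{Mal24}, which is the only one we know of, identifies the three cases with symmetric Lie algebras of types AIII, CI and DIII.
It then invokes the general reduction theory of Malvetti, Dirr, vom Ende and Schulte-Herbr\"uggen~\cite[Thms.~3.8 and~3.14]{Reduced}.
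The difficulty lies at the states where singular values collide or vanish.
For the projection it is handled by a differentiable diagonalization~\cite[Prop.~2.7]{Diag}, built from slices and Weyl groups of stabilizers.
The treatment of the lift starts from a compensating control which can diverge at these states.

In this paper we prove the theorem directly, and the times at which a trajectory is degenerate need no separate treatment.
For the projection we differentiate von Neumann's trace inequality at a point of equality.
For the lift we do not compensate the drift.
We let it act for a short time $h$ and then make the state diagonal again.
The unwanted part of the motion is orthogonal to the error accumulated so far, so the squared error grows by only $O(h^2)$ per step, and hence by $O(h)$ in total.
The only control theoretic result we quote is the Chow--Rashevskii theorem.
We do not reprove the more general results of~\cite{Reduced}.

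One correction to the statement is unavoidable.
As printed, \cite[Thm.~2.10]{Mal24} asserts uniform approximation of the lifted path for every measurable control.
This fails if the lifted path is discontinuous, see Remark~\ref{rmk:continuity}.
We prove the assertion in every other case, and give a substitute for discontinuous lifts.

The ingredients are classical, and our contribution is to combine them into a proof of the equivalence.
Lemma~\ref{lemma:max} follows von Neumann's variational approach to his inequality~\cite{vN37}; a similar analysis of local maxima appears in~\cite{Brockett91}.
Differentiating at a point of equality is the usual envelope argument, cf.~\cite{Danskin66} and, for singular values, \cite{Lewis95}.
Alternating the drift with fast local unitaries is standard in quantum control~\cite{KBG01}, and is used in~\cite{DVCLP01} to keep a state in chosen Schmidt bases.
Our rule for selecting these bases is a form of the extremal aiming of Krasovskii and Subbotin~\cite{KS88}, and the quadratic loss per step is the mechanism behind the quantum Zeno effect~\cite{MS77}.

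\subsection{Outline}

Section~\ref{sec:bilinear} sets up the full control system in a notation common to the three cases.
Section~\ref{sec:orbits} contains the variational lemma and what it implies about local unitary orbits.
The Equivalence Theorem is stated and proven in Section~\ref{sec:reduced}.
We apply it to discontinuous lifts in Section~\ref{sec:discontinuous} and to reachable sets in Section~\ref{sec:reach}.

\section{Control Systems}

We describe the full system, study the orbits along which it can move quickly, and then compare it to the reduced system.

\subsection{Bilinear Control System} \label{sec:bilinear}

We identify a vector $\sum_{a,b}x_{ab}|a\rangle\otimes|b\rangle$ with the matrix $x=(x_{ab})$, and use the real inner product $\ip xy=\Re\tr(x^*y)$ and its norm.
The ambient space $\cV$ consists of
\begin{itemize}
\item all complex $d_1\times d_2$ matrices for \emph{distinguishable} subsystems,
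\item the complex symmetric $d\times d$ matrices for \emph{bosons},
\item the complex skew-symmetric $d\times d$ matrices for \emph{fermions},
\end{itemize}
where $d_1,d_2,d\geq2$.
Let $\bK$ be the compact connected group of local unitaries $V\otimes W$, with $W=V$ for bosons and fermions.
It acts isometrically on $\cV$ by $x\mapsto VxW^\top$.
Its Lie algebra $\fk$ acts by $x\mapsto Ex+xF^\top$, where $E$ and $F$ are skew-Hermitian, with $F=E$ for bosons and fermions.
As for any compact Lie group, each orbit $\bK x$ is a compact embedded submanifold, with tangent space $\fk x$ at $x$.

Let $H_0$ be a Hermitian operator on $\cV$, the drift Hamiltonian, and put $X=-\iu H_0$.
Fix $T>0$ and a number $L>0$ with $\|H_0\|\leq L$ in operator norm.
Given $A_1,\dots,A_m\in\fk$, the full control system is
\begin{equation} \label{eq:B} \tag{\textsf{B}}
\dot\psi(t)=(X+A(t))\psi(t), \qquad A(t)=\sum_{i=1}^m u_i(t)A_i.
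\end{equation}
A solution is an absolutely continuous path of unit vectors which satisfies~\eqref{eq:B} almost everywhere on $[0,T]$.
Throughout we assume fast and full control:
\begin{enumerate}[(I)]
\item \label{it:fast} The controls $u_i$ are arbitrary integrable real functions.
\item \label{it:full} The elements $A_1,\dots,A_m$ generate $\fk$ as a Lie algebra.
\end{enumerate}
This includes both systems $(\mathsf B)$ and $(\mathsf B')$ of~\cite{Mal24}.

To compare paths we use the following estimate.
If $M(t)$ is an integrable family of skew-adjoint operators, then its propagator is isometric, so variation of constants gives
\begin{equation} \label{eq:duhamel}
\dot z=Mz+b,\quad z(0)=0 \qquad\Longrightarrow\qquad \|z\|_\infty\leq\int_0^T\|b(t)\|\,dt,
\end{equation}
where $\|\cdot\|_\infty$ is the supremum norm on $[0,T]$.

\subsection{Matrix Decompositions and Local Unitary Orbits} \label{sec:orbits}

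Define orthonormal matrices $e_1,\dots,e_n\in\cV$ as follows.
For distinguishable subsystems and for bosons let $e_k=|k\rangle\langle k|$, with $n=\min(d_1,d_2)$ and $n=d$ respectively.
For fermions let
$$
e_k=\tfrac1{\sqrt2}\big(|2k-1\rangle\langle 2k|-|2k\rangle\langle 2k-1|\big), \qquad n=\lfloor d/2\rfloor.
$$
Let $\Sigma$ be the real span of the $e_k$, identified with $\R^n$, and let $\Pi:\cV\to\Sigma$ be the orthogonal projection.
The \emph{Weyl chamber} is the cone
$$
\Sigma_\dn=\{y\in\Sigma : y_1\geq\dots\geq y_n\geq0\}.
$$
It spans $\Sigma$.
We call $y\in\Sigma_\dn$ \emph{regular} if all $n$ inequalities are strict.
Regular points are dense in $\Sigma_\dn$.

The next lemma contains all the matrix computations of this paper.

\begin{lemma} \label{lemma:max}
Let $y\in\Sigma_\dn$ be regular.
If $x\in\cV$ is a local maximum point of $\ip\cdot y$ on the orbit $\bK x$, then $x\in\Sigma_\dn$.
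\end{lemma}

\begin{proof}
Since $x$ is a critical point, $\ip{Ex}y+\ip{xF^\top}y=0$ for all admissible $E$ and $F$.
Both terms vanish separately: for distinguishable subsystems $E$ and $F$ are independent, and otherwise transposing shows that the two terms are equal.
Hence $xy^*$ and $y^*x$ are Hermitian, and so
$$
(yy^*)x=yx^*y=x(y^*y).
$$
The matrices $yy^*$ and $y^*y$ are diagonal, so $x_{ab}=0$ unless $(yy^*)_{aa}=(y^*y)_{bb}$.
Their diagonals list the distinct positive numbers $y_k^2$ (for fermions $y_k^2/2$, each twice), possibly followed by zeros.
Zeros occur in both matrices only for fermions with odd $d$, and there $x_{dd}=0$ by skew-symmetry.
It follows that $x=\sum_kx_ke_k$ with $x_k\in\C$.
As $xy^*=\sum_kx_ky_k\,e_ke_k^*$ is Hermitian, the $x_k$ are real.

Now we test maximality along two one-parameter subgroups of $\bK$.
For $P_k(\theta)$, let both $V$ and $W$ multiply the basis vector $k$ (for fermions, the vectors $2k-1$ and $2k$) by $e^{\iu\theta/2}$.
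For $R_k(\theta)$, where $k<n$, let both rotate the coordinate plane $(k,k+1)$ (for fermions, the planes $(2k-1,2k+1)$ and $(2k,2k+2)$) by the angle $\theta$.
Then
\begin{align*}
\ip{P_k(\theta)x-x}y&=-(1-\cos\theta)\,x_ky_k,\\
\ip{R_k(\theta)x-x}y&=-\sin^2\theta\,(x_k-x_{k+1})(y_k-y_{k+1}).
\end{align*}
Both expressions are non-positive for small $\theta$, so $x_k\geq0$ and $x_k\geq x_{k+1}$.
\end{proof}

On $\Sigma$, the element $P_k(\pi)$ changes the sign of one coordinate and $R_k(\pi/2)$ exchanges two adjacent ones.
Thus $\bK$ realizes all signed permutations of $\Sigma$.

\begin{corollary} \label{coro:orbits}
Every orbit $\bK x$ meets $\Sigma_\dn$ in exactly one point $x^\dn$. Moreover:
\begin{enumerate}[(a)]
\item \label{it:vN} For all $x,y\in\cV$ we have $\ip xy\leq\ip{x^\dn}{y^\dn}$, or equivalently $\|x^\dn-y^\dn\|\leq\|x-y\|$.
\item \label{it:rediag} For all $x\in\cV$ and $\sigma\in\Sigma$ there is $\tau\in\bK x\cap\Sigma$ with $\ip\tau\sigma\geq\ip x\sigma$.
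\item \label{it:connected} The intersection of an orbit with an open ball in $\cV$ is connected or empty.
\end{enumerate}
\end{corollary}

\begin{proof}
For regular $y\in\Sigma_\dn$ the function $\ip\cdot y$ attains its maximum on $\bK x$, and by Lemma~\ref{lemma:max} it does so in $\Sigma_\dn$.
A point $z\in\Sigma_\dn$ is determined by the eigenvalues of $zz^*$, which are constant on orbits.
Hence $x^\dn$ exists and is unique.

\ref{it:vN}: We have just shown the first inequality for regular $y\in\Sigma_\dn$.
It extends to all $y\in\Sigma_\dn$ by continuity, and to all $y\in\cV$ by $\bK$-invariance.
The second form follows since $\|x^\dn\|=\|x\|$ and $\|y^\dn\|=\|y\|$.

\ref{it:rediag}: Write $\sigma=w\sigma^\dn$, where $w\in\bK$ acts on $\Sigma$ as a signed permutation. Take $\tau=wx^\dn$ and apply~\ref{it:vN}.

\ref{it:connected}: Let $B$ be the ball and $y$ its center.
By $\bK$-invariance we may assume $y\in\Sigma_\dn$.
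Any two points of $B$ lie in an open ball $B'\subseteq B$ with regular center, so we may also assume that $y$ is regular.
Let $Z$ be a component of $\bK x\cap B$, and let $z$ be a point of the compact set $\overline Z$ nearest to $y$.
Then $z\in\bK x\cap B$, and so $z\in Z$ because components are relatively closed.
Since $\bK x$ is a manifold, $Z$ is open in it.
Thus $z$ locally minimizes the distance to $y$ on $\bK x$, that is, it locally maximizes $\ip\cdot y$.
By Lemma~\ref{lemma:max}, $z=x^\dn$.
So all components contain the same point.
\end{proof}

The existence of $x^\dn$ is the singular value, Autonne--Takagi or Hua decomposition.
The coordinates of $x^\dn$ are the ordered singular values of $x$ (for fermions, one of each pair, multiplied by $\sqrt2$), so $x\mapsto x^\dn$ is the quotient map used in~\cite{Mal24}.
Part~\ref{it:vN} consists of the inequalities of von Neumann~\cite{vN37} and Mirsky~\cite{Mirsky60}.
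Part~\ref{it:connected} is a form of Banchoff's spherical two-piece property~\cite{Banchoff70}, which for these orbits is known from Morse theory, cf.~\cite{TK68}.

We combine part~\ref{it:connected} with the Chow--Rashevskii theorem~\cite[Ch.~5]{AS04}:
if the Lie algebra generated by smooth vector fields $f_1,\dots,f_m$ on a connected manifold spans every tangent space, then any two points are joined by a finite concatenation of integral curves of the fields $\pm f_i$.

\begin{corollary} \label{coro:pulse}
Let $p$ and $q$ lie on the same orbit and in an open ball $B$.
Then, in any prescribed positive time, the driftless system $\dot z=A(t)z$ can be steered from $p$ to $q$ by piecewise constant controls without leaving $B$.
\end{corollary}

\begin{proof}
By Assumption~\ref{it:full}, the theorem applies to the fields $z\mapsto A_iz$ on the connected manifold $\bK p\cap B$.
By Assumption~\ref{it:fast}, we may scale the controls to adjust the duration.
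\end{proof}

\subsection{Reduced Control System} \label{sec:reduced}

For $U\in\bK$ put $X_U=U^{-1}XU$.
This operator is skew-adjoint and has norm at most $L$.
The same then holds for the operator $\Pi X_U$ on $\Sigma$, which is the induced vector field denoted by $-H_U$, $-H^s_U$ or $-H^a_U$ in~\cite{Mal24}.

\begin{definition}[Reduced control system]
An absolutely continuous path of unit vectors $\sigma:[0,T]\to\Sigma$ solves the reduced system with (Lebesgue) measurable control $U:[0,T]\to\bK$ if
\begin{equation} \label{eq:R} \tag{\textsf{R}}
\dot\sigma(t)=\Pi X_{U(t)}\sigma(t)
\end{equation}
almost everywhere.
Its \emph{lift} is the path $\gamma(t)=U(t)\sigma(t)$.
\end{definition}

Every solution of~\eqref{eq:R} is $L$-Lipschitz. It need not stay in the Weyl chamber.

\begin{theorem}[Equivalence Theorem] \label{thm:equivalence}
Under Assumptions~\ref{it:fast} and~\ref{it:full}, the following holds for distinguishable, bosonic and fermionic subsystems.
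\begin{enumerate}[(i)]
\item \label{it:projection} If $\psi$ solves~\eqref{eq:B}, then $\psi^\dn$ solves~\eqref{eq:R}.
\item \label{it:lift} Let $\sigma$ solve~\eqref{eq:R} with measurable control $U$.
The lift $\gamma=U\sigma$ is a uniform limit of solutions of~\eqref{eq:B} if and only if it is continuous.
In that case, for every integer $N\geq1$ there is a solution $\psi$ of~\eqref{eq:B} with piecewise constant controls such that $\psi(0)=\gamma(0)$ and
\begin{equation} \label{eq:rate}
\|\psi-\gamma\|_\infty\leq\frac{6LT}{\sqrt N}+2\,\omega(T/N),
\end{equation}
where $\omega(h)=\sup_{|t-s|\leq h}\|\gamma(t)-\gamma(s)\|$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of~\ref{it:projection}]
By Corollary~\ref{coro:orbits}\ref{it:vN}, the path $\sigma=\psi^\dn$ is absolutely continuous.
Choose a measurable $U:[0,T]\to\bK$ with $\psi=U\sigma$.%
\footnote{This is a standard selection. Like every compact metric space, $\bK$ is the image of the Cantor set under a continuous map $c$. Let $\theta(t)$ be the least $\theta$ with $c(\theta)\sigma(t)=\psi(t)$. Each set $\{t:\theta(t)\leq a\}$ is the projection of a compact set, hence closed, so $U=c\circ\theta$ is measurable.}
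Fix $t\in(0,T)$ at which $\psi$ and $\sigma$ are differentiable and~\eqref{eq:B} holds; almost every $t$ qualifies.
The path
$$
\phi(s)=U(t)^{-1}e^{-(s-t)A(t)}\psi(s)
$$
satisfies $\phi(s)^\dn=\sigma(s)$ for all $s$, as well as $\phi(t)=\sigma(t)$ and $\dot\phi(t)=X_{U(t)}\sigma(t)$.
For $y\in\Sigma_\dn$, the function $s\mapsto\ip{\sigma(s)-\phi(s)}y$ is non-negative by Corollary~\ref{coro:orbits}\ref{it:vN}, and it vanishes at $t$.
Therefore its derivative at $t$ vanishes:
$$
\ip{\dot\sigma(t)-X_{U(t)}\sigma(t)}y=0.
$$
Since $\Sigma_\dn$ spans $\Sigma$, this is~\eqref{eq:R}.
\end{proof}

\begin{proof}[Proof of~\ref{it:lift}]
A uniform limit of solutions is continuous.
Conversely, if $\gamma$ is continuous, then $\omega(h)\to0$ as $h\to0$, so it suffices to prove~\eqref{eq:rate}.
Put $h=T/N$, $t_j=jh$ and $\delta=LT/\sqrt N$, and note that $Lh\leq\delta$.

\smallskip
\emph{Step 1: Drift and rediagonalize.}
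We define unit vectors $\tau_0,\dots,\tau_N\in\Sigma$, starting from $\tau_0=\sigma(0)$.
Given $\tau_j$, choose a time $s_j\in[t_j,t_{j+1}]$ at which the bounded measurable function
$$
f(t)=\ip{\tau_j}{X_{U(t)}\sigma(t_j)}
$$
does not exceed its mean over $[t_j,t_{j+1}]$.
Put $U_j=U(s_j)$ and $\phi_j(s)=\exp(sX_{U_j})\tau_j$ for $s\in[0,h]$.
By Corollary~\ref{coro:orbits}\ref{it:rediag}, choose $\tau_{j+1}\in\bK\phi_j(h)\cap\Sigma$ with
$\ip{\tau_{j+1}}{\sigma(t_{j+1})}\geq\ip{\phi_j(h)}{\sigma(t_{j+1})}$.

Consider the overlap $g(s)=\ip{\phi_j(s)}{\sigma(t_j+s)}$.
As $X_{U_j}$ is skew-adjoint, for almost every $s$ we have
$$
\dot g(s)=\ip{\phi_j(s)}{D(s)\sigma(t_j+s)}, \qquad D(s)=\Pi X_{U(t_j+s)}-X_{U_j}.
$$
Here $\|D(s)\|\leq2L$, and the unit vectors $\phi_j(s)$ and $\sigma(t_j+s)$ are within $Ls$ of $\tau_j$ and $\sigma(t_j)$ respectively.
Hence
$$
\dot g(s)\geq\ip{\tau_j}{D(s)\sigma(t_j)}-4L^2s=f(t_j+s)-f(s_j)-4L^2s,
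$$
where the projection $\Pi$ has dropped out because $\tau_j\in\Sigma$.
By the choice of $s_j$, integration gives
$$
\ip{\tau_{j+1}}{\sigma(t_{j+1})}\geq g(h)\geq g(0)-2L^2h^2=\ip{\tau_j}{\sigma(t_j)}-2L^2h^2.
$$
Summing over the steps, we obtain for all $j\leq N$ that
\begin{equation} \label{eq:zeno}
\|\tau_j-\sigma(t_j)\|^2=2-2\ip{\tau_j}{\sigma(t_j)}\leq4NL^2h^2=(2\delta)^2.
\end{equation}

\smallskip
\emph{Step 2: Join the arcs.}
For $0\leq j<N$, the arc $a_j(s)=U_j\phi_j(s)=e^{sX}U_j\tau_j$, $s\in[0,h]$, follows the drift.
By~\eqref{eq:zeno},
$$
\|a_j(s)-\gamma(s_j)\|=\|\phi_j(s)-\sigma(s_j)\|\leq Lh+2\delta+Lh\leq4\delta.
$$
Thus $a_j$ lies in $B_j\cap B_{j+1}$, where $B_j$ is the open ball of radius $5\delta+\omega(h)$ around $\gamma(t_j)$.
Put $p_0=\gamma(0)$, and $p_j=a_{j-1}(h)$ for $j\geq1$.
Then $p_j$ and $a_j(0)$ both lie in $\bK\tau_j\cap B_j$.

Let $\eta=1/(2\sqrt N)$, and define a continuous path $\chi$ on $[0,T]$ as follows.
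During the first fraction $\eta$ of $[t_j,t_{j+1}]$ it moves from $p_j$ to $a_j(0)$ inside $B_j$, using Corollary~\ref{coro:pulse}.
During the rest of the interval it runs through $a_j$, sped up by the factor $1/(1-\eta)$, with all controls equal to zero.
Since $\chi$ stays in $B_j$ on $[t_j,t_{j+1}]$, we have
$$
\|\chi-\gamma\|_\infty\leq5\delta+2\omega(h).
$$

\smallskip
\emph{Step 3: Restore the drift.}
By construction $\dot\chi=(\alpha(t)X+A(t))\chi$ with piecewise constant controls, where $\alpha=0$ on the first part of each interval and $\alpha=1/(1-\eta)$ on the second.
Let $\psi$ solve~\eqref{eq:B} with the same controls and with $\psi(0)=\gamma(0)$.
Then $z=\psi-\chi$ satisfies $\dot z=(X+A)z+(1-\alpha)X\chi$, and~\eqref{eq:duhamel} yields
$$
\|\psi-\chi\|_\infty\leq L\int_0^T|1-\alpha(t)|\,dt=2\eta LT=\delta.
$$
Adding the last two bounds proves~\eqref{eq:rate}.
\end{proof}

\begin{remark} \label{rmk:continuity}
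Continuity of the lift is not among the hypotheses of~\cite[Thm.~2.10]{Mal24}, but it is not automatic.
In all three cases $-\id=(\iu\,\id)\otimes(\iu\,\id)$ belongs to $\bK$, and $X_{-U}=X_U$.
So a solution $\sigma$ with constant control $\id$ is also a solution with the control which switches from $\id$ to $-\id$ at time $T/2$.
The corresponding lift has a jump of size $2$, and its distance from every continuous path is at least $1$.

Reading $\|\cdot\|_\infty$ as an essential supremum neither removes this example nor adds new cases.
A limit of solutions in that sense agrees almost everywhere with a continuous path $\tilde\gamma$.
If $U\sigma=\tilde\gamma$ almost everywhere, then $\tilde\gamma^\dn=\sigma^\dn$ everywhere by continuity.
After changing $U$ on a null set we thus have $U\sigma=\tilde\gamma$, and Theorem~\ref{thm:equivalence}\ref{it:lift} applies.
\end{remark}

\section{Two Applications}

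We now show that the continuity condition is harmless if one is interested in singular values or in final states.

\subsection{Discontinuous Lifts} \label{sec:discontinuous}

For an arbitrary measurable control, the singular values can be followed at all times, and the lift at most times.

\begin{proposition} \label{prop:measurable}
Let $\sigma$ solve~\eqref{eq:R} with measurable control $U$, and let $\varepsilon>0$.
There are a compact set $C\subseteq[0,T]$, containing $0$ and $T$ and with complement of measure at most $\varepsilon$, and a solution $\psi$ of~\eqref{eq:B} with $\psi(0)=U(0)\sigma(0)$, such that
$$
\|\psi^\dn-\sigma^\dn\|_\infty\leq\varepsilon
\qquad\text{and}\qquad
\sup_{t\in C}\|\psi(t)-U(t)\sigma(t)\|\leq\varepsilon.
$$
\end{proposition}

\begin{proof}
Put $\kappa=\varepsilon/(2L+1)$.
By Lusin's theorem there is a compact set $C\supseteq\{0,T\}$, with complement of measure at most $\kappa$, such that $U|_C$ is continuous.
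Extend $U|_C$ across each gap of $C$ by a minimizing geodesic of some Riemannian metric on $\bK$.
Since $U|_C$ is uniformly continuous, short gaps receive short geodesics, and so the extension $\tilde U$ is continuous.
Let $\tilde\sigma$ solve~\eqref{eq:R} with control $\tilde U$ and $\tilde\sigma(0)=\sigma(0)$.
Applying~\eqref{eq:duhamel} on $\Sigma$ with $b=\Pi(X_{\tilde U}-X_U)\sigma$ gives $\|\tilde\sigma-\sigma\|_\infty\leq2L\kappa$.
Theorem~\ref{thm:equivalence}\ref{it:lift} provides a solution $\psi$ with the required initial value and $\|\psi-\tilde U\tilde\sigma\|_\infty\leq\kappa$.
Hence $\|\psi-\tilde U\sigma\|_\infty\leq\varepsilon$.
This gives the second bound directly, and the first by Corollary~\ref{coro:orbits}\ref{it:vN}.
\end{proof}

\subsection{Reachable Sets} \label{sec:reach}

Let $\reach_{\mathsf B}(\psi_0,T)$ and $\reach_{\mathsf R}(\sigma_0,T)$ denote the sets of values at time $T$ of the solutions of~\eqref{eq:B} and~\eqref{eq:R} with the given initial values.
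We recover~\cite[Prop.~2.12]{Mal24} with no additional hypothesis.

\begin{corollary}
Let $\sigma_0\in\Sigma$ be a unit vector and let $\psi_0\in\bK\sigma_0$. Then
$$
\reach_{\mathsf B}(\psi_0,T)\subseteq\bK\,\reach_{\mathsf R}(\sigma_0,T)\subseteq\overline{\reach_{\mathsf B}(\psi_0,T)}.
$$
\end{corollary}

\begin{proof}
Write $\sigma_0=w\sigma_0^\dn$ with $w\in\bK$ preserving $\Sigma$, so that $w$ commutes with $\Pi$.
If $\psi$ solves~\eqref{eq:B} from $\psi_0$, then $\psi^\dn$ solves~\eqref{eq:R} with some control $U$.
Hence $w\psi^\dn$ solves~\eqref{eq:R} from $\sigma_0$ with control $Uw^{-1}$, which gives the first inclusion.
For the second, note that the values of a control at $0$ and $T$ do not affect the solution of~\eqref{eq:R}.
Choose $U(0)$ with $U(0)\sigma_0=\psi_0$, let $U(T)\in\bK$ be arbitrary, and apply Proposition~\ref{prop:measurable}.
\end{proof}

\end{document}
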